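# Variance-Optimal U-Statistic Reduction Beyond Quadratic Budgets: Construction and Impossibility, with Application to Network Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete U-statistic averages a kernel of degree $r$ over $N$ subsets of a sample of size $n$. For $N\asymp n^\alpha$ with $1<\alpha<2$, Shao, Xia and Zhang gave a choice of subsets that minimizes the variance for all kernels at once, among data-oblivious choices of the same size. They left general $\alpha$ open. We study how far this extends, for fixed $r$ and large $n$. For each integer $1\le t<r$ and all but an $O(1/n)$ fraction of the budgets $Cn^t\le N\le cn^{t+1}$, we construct an exactly optimal design in expected time $O(N+n^t\log n)$. These ranges reach every exponent $\alpha\in(1,r]$. For $t\le2$, no budget in the range has to be excluded. At larger budgets, exceptions are unavoidable. For every $r\ge4$ and every $\alpha\in(3,r]$ (with $\alpha>4$ if $r=6$), there are infinitely many $n$, with budgets $N\sim n^\alpha$, at which no design is optimal for all kernels. Examples of this kind also disprove a conjecture on data placement. Our optimal designs are also optimal for network moments.

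## 1 Introduction

### 1.1 Background: designs for incomplete U-statistics

Let $X_1,\ldots,X_n$ be i.i.d., and let $h$ be a symmetric, square-integrable kernel of degree $r\ge2$. Write $\mathcal C_n^k$ for the $k$-subsets of $[n]=\{1,\ldots,n\}$. A *design* $\mathcal J$ is a list of $N$ members of $\mathcal C_n^r$, called *blocks*, chosen without reference to the data. Repetitions are allowed. The incomplete U-statistic is
$$U_J:=N^{-1}\sum_{B\in\mathcal J}h(X_B),$$
and $U_n$ denotes the complete one.

For $I\in\mathcal C_n^k$, let $a_k(I)$ count the blocks that contain $I$. Its average over $I$ is $\lambda_k:=N\binom rk/\binom nk$. If $\xi_k^2$ is the variance of the $k$th Hoeffding projection of $h$, orthogonality gives $\mathrm{Var}(U_J)=N^{-2}\sum_k\xi_k^2\sum_Ia_k(I)^2$ (Blom, 1976; Lee, 1982). Equivalently,
$$\mathrm{Var}(U_J)=\mathrm{Var}(U_n)+\frac1{N^2}\sum_{k=1}^r\xi_k^2S_k,\qquad S_k:=\sum_{I\in\mathcal C_n^k}\{a_k(I)-\lambda_k\}^2.\tag{1.1}$$

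**Example 1.1 (Pure interactions).** Let the $X_i$ be uniform random signs and let $h$ be the $k$th elementary symmetric polynomial. Then $\xi_k=1$ and all other $\xi_j$ vanish.

**Example 1.2 (Data placement).** Each of $N$ files is stored on $r$ of $n$ servers, which fail independently with probability $p$. The fraction of unavailable files is $U_J$, with $h=x_1\cdots x_r$ and $X_i\sim\mathrm{Bernoulli}(p)$. Here $\xi_k^2=p^{2r}\{(1-p)/p\}^k$. A conjecture stated in Bermond et al. (2016) asserts that, for every $(n,r,N)$, one design minimizes the variance for all $p$.

### 1.2 Two notions of optimality

Call a design *variance-optimal* if, for every kernel and distribution, it minimizes (1.1) among designs of size $N$. By Example 1.1, this means that it minimizes each $S_k$. Drawing the design at random cannot lower the minimum, since this only averages (1.1).

A stronger property is easier to recognize. Let $m_k$ be an integer nearest to $\lambda_k$, and set $\theta_k:=|\lambda_k-m_k|$. Since $a_k$ is integer-valued,
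$$S_k\ge S_k^*:=\binom nk\theta_k(1-\theta_k).\tag{1.2}$$
Equality holds exactly when the values of $a_k$ differ by at most one. We then call the design *balanced at level $k$*. Following Bermond et al. (2016), we call it *well-balanced* if this holds at all levels.

### 1.3 Combinatorial challenge: budgets above $n^2$

Shao, Xia and Zhang (2023, Section 2.2.1) build a well-balanced cyclic design with $N\asymp n^\alpha$ for $1<\alpha<2$, and list the construction for general $\alpha$ as open. Larger exponents matter in their own theory: for network moments with $r\ge3$, their higher-order accuracy guarantee needs $\alpha>2$.

For $\alpha<2$, it suffices to equalize the frequencies of single indices and to repeat no pair. For $t<\alpha<t+1$, all $\binom nt$ frequencies $a_t(I)$ diverge, and they must still agree to within one. The lower frequencies must do the same, and no $(t+1)$-set may repeat.

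Earlier work addresses small degrees or special budgets. Lee (1982) obtains minimum variance from classical block designs. Miglioli and Awan (2025) balance level 1 in linear time, which gives minimum variance for $r=2$. For $r\le3$, well-balanced designs are studied by Bermond et al. (2016) and Wei, Ge and Colbourn (2016), and Liu and Zhou (2021) complete the proof of the conjecture in Example 1.2 for these degrees.

For general $r$, the existence theorems of Keevash (2014) and Glock et al. (2023) supply designs with constant $a_t$. These require $\lambda_t$ to be an integer, which holds for an $O(n^{-t})$ fraction of budgets.

### 1.4 Our contributions

Throughout, $r$ is fixed and $n$ is large in terms of $r$. With constants $C,c>0$ depending only on $r$, we say that $N$ is *in range $t$* if
$$Cn^t\le N\le cn^{t+1},\qquad 1\le t<r.\tag{1.3}$$
Table 1 summarizes our results.

**Table 1.** Existence of optimal designs for budgets in range $t$.

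| Range | Exponents | Well-balanced design | Variance-optimal design |
|---|---|---|---|
| $t=1$ | $1<\alpha\le2$ | every $N$ | every $N$ |
| $t=2$ | $2<\alpha\le3$ | all but an $O(1/n)$ fraction; this order is sharp | every $N$ |
| $t\ge3$ | $t<\alpha\le t+1$ | all but an $O(1/n)$ fraction; this order is sharp | all but an $O(1/n)$ fraction; exceptions occur (shown unless $(r,t)=(6,3)$) |

The existence statements come with a randomized algorithm whose output is always correct. For $N\asymp n^\alpha$ with $\alpha>t$, its expected running time is $O(N)$, the same order as the cost of evaluating $U_J$. The impossibility result disproves the conjecture in Example 1.2 for every $r\ge4$, which are all the degrees left open.

Both directions rest on Theorem 2.1, which realizes any consistent and nearly constant list of frequencies in these ranges. Its strategy comes from design theory. Integral decoders and octahedral trades go back to Graver and Jurkat (1973) and Wilson (1973). Random placement of switchable configurations, and the exchange of one block for many, are central in Keevash (2014, 2024).

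Our simplification is to use octahedra built from *nearby* indices, with coefficients reduced modulo a constant. When $\lambda_t$ exceeds a large constant, this gives a short proof that uses no existence theorem for designs, and it yields the running time above.

## 2 Variance-optimal reduction of noiseless U-statistics

### 2.1 Method and theory for general frequency profiles

For a function $x$ on $k$-sets and $j\le k$, put $\partial_jx(I):=\sum_{B\supseteq I}x(B)$ for $|I|=j$. Double counting gives
$$\partial_i\partial_jx=\binom{k-i}{j-i}\partial_ix,\qquad i\le j\le k.\tag{2.1}$$

Fix $1\le t<r$. A *$t$-profile for block size $r$* is a list $b=(b_0,\ldots,b_t)$ of functions $b_j:\mathcal C_n^j\to\mathbb Z$ with $\partial_{j-1}b_j=(r-j+1)b_{j-1}$ for $1\le j\le t$. By iteration,
$$\partial_ib_j=\binom{r-i}{j-i}b_i,\qquad i\le j,\tag{2.2}$$
so $b_t$ determines the profile. The frequencies $(a_0,\ldots,a_t)$ of a design form a profile, with $a_0=N$. Our aim is to go from a profile back to a design.

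The first ingredient is a family of local corrections. Call $I=\{i_1<\cdots<i_j\}$ *standard* if $i_l\ge2l$ for every $l$. The empty set is standard. For $l=1,\ldots,j$ in turn, let $i_l'$ be the largest integer below $i_l$ that is not among $i_1,i_1',\ldots,i_{l-1},i_{l-1}'$. Then
$$1\le i_l-2l+1\le i_l'<i_l.\tag{2.3}$$
Define the *octahedron* $O_I:=\prod_{l=1}^j(i_l-i_l')$. The product is expanded formally, and each monomial stands for the indicator of a $j$-set. The next lemma is a local version of the classical bases for trades (Graham, Li and Li, 1980).

**Lemma 2.1.** *Let $M\ge1$ be a fixed integer, and let $e:\mathcal C_n^j\to\mathbb Z/M\mathbb Z$ satisfy $\partial_ie=0$ for all $i<j$. Then $e=\sum_{I\text{ standard}}c_IO_I$ with $0\le c_I<M$. The coefficients can be computed in time $O(n^j)$.*

The second ingredient implements a correction with actual blocks. A *switch* is a pair $(A^-,A^+)$ of disjoint families of $r$-subsets of a finite vertex set, such that any two members of $A^-\cup A^+$ share at most $t$ vertices. It contributes $A^-$ to the design when *off* and $A^+$ when *on*. Its *effect at level $j$* is $\partial_j(1_{A^+}-1_{A^-})$.

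**Lemma 2.2.** *There are an integer $M\ge1$ and switches $\Gamma,\Gamma_0,\ldots,\Gamma_t$, depending only on $(r,t)$, with these properties.*

*(a) The effect of $\Gamma$ at level $t$ is $M\cdot1_{P_0}$ for a single $t$-set $P_0$.*

*(b) $\Gamma_j$ has $2j$ distinct root vertices $v_1,v_1',\ldots,v_j,v_j'$. Its effect is $\prod_l(v_l-v_l')$ at level $j$ and zero at lower levels. None of its blocks contains both $v_l$ and $v_l'$ for any $l$.*

A *copy* of a switch is its image under an injection $\varphi$ into $[n]$. A *decoder* is a copy of $\Gamma$. For a standard $j$-set $I$ with $j\le t$, an *$I$-copy* is a copy of $\Gamma_j$ with $\varphi(v_l)=i_l$ and $\varphi(v_l')=i_l'$. We refer to all $I$-copies together as *octahedral copies*. A family of copies is *compatible* if blocks from different copies share at most $t$ points.

**Lemma 2.3.** *For each $\delta\in(0,1/4]$ there are $K_*,\kappa>0$ such that, for large $n$ and $K_*\le K\le\kappa n$, a compatible family with the following properties can be found in expected time $O(n^t(K+\log n))$.*

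1. *For each $t$-set $P$ of vertices of $\Gamma$ and each $T\in\mathcal C_n^t$, the number of decoders with $\varphi(P)=T$ is within $\delta K$ of $K$.*
2. *For each standard $I$ with $|I|\le t$, there are at least $M$ $I$-copies.*
3. *For each $T\in\mathcal C_n^t$, at most $\delta K$ octahedral copies have a block containing $T$.*

Running times refer to a random-access machine with $O(\log n)$-bit words and unit-cost random integers. Given a target profile $b$, the method has three steps.

1. Place the family of Lemma 2.3, with every copy off.
2. For $j=0,\ldots,t$, use Lemma 2.1 to turn on octahedral copies so that $a_j\equiv b_j\pmod M$.
3. For each $T$, turn on decoders with $\varphi(P_0)=T$ until $a_t(T)=b_t(T)$.

**Theorem 2.1.** *Fix $1\le t<r$. There are $C_0,c_0>0$ such that the following holds for large $n$. Suppose that $C_0\le\lambda\le c_0n$, or that $r=t+1$ and $C_0\le\lambda\le n/2$. Let $b$ be a $t$-profile for block size $r$ with $\max_T|b_t(T)-\lambda|\le\sqrt\lambda$. Then a design with*
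$$a_j=b_j\quad(0\le j\le t),\qquad a_{t+1}\le1$$
*exists and can be found in expected time $O(n^t(\lambda+\log n))$.*

**Remark 2.1.** A constant profile gives a $t$-design in the classical sense. The existence of $t$-designs is known from the work cited in Section 1.3, which also handles $\lambda=1$. Our method does not reach such small $\lambda$.

### 2.2 Applications: well-balanced and variance-optimal designs

It remains to find a good profile. At a balanced level $k$, the sets with $b_k\ne m_k$ form a family of distinct $k$-sets whose own frequencies are dictated by $b_{k-1}$. Finding this family is again an instance of Theorem 2.1, now with block size $k$. We can therefore build the profile one level at a time.

**Theorem 2.2.** *There are $C,c>0$, depending only on $r$, such that for large $n$ and every $N$ in range $t$, a design of size $N$ with these properties can be found in expected time $O(N+n^t\log n)$.*

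*(a) It is balanced at level $1$, and $a_k\le1$ for all $k>t$.*

*(b) For $2\le k\le t$, it is balanced at level $k$ whenever $\theta_k\ge C/n$.*

*(c) For $2\le k\le t$, it always satisfies $|a_k-\lambda_k|\le2$ and $S_k\le S_k^*+O(n^{k-1})$.*

**Corollary 2.1.** *Let $V^*:=\mathrm{Var}(U_n)+N^{-2}\sum_k\xi_k^2S_k^*$, which is a lower bound for every design of size $N$. The design of Theorem 2.2 satisfies, for every kernel,*
$$0\le\mathrm{Var}(U_J)-V^*=O\Big(N^{-2}\sum_{k=2}^tn^{k-1}\xi_k^2\Big).$$
*In any interval $[N_0,2N_0]$ contained in range $t$, it is well-balanced, and attains $V^*$ exactly, for all but an $O(1/n)$ fraction of the budgets.*

**Remark 2.2.** Fix the kernel and the distribution, and let $N\asymp n^\alpha$ with $\alpha\in(1,r)$ not an integer. For our design,
$$N\{\mathrm{Var}(U_J)-\mathrm{Var}(U_n)\}\longrightarrow\sum_{k>\alpha}\binom rk\xi_k^2 .$$
When blocks are sampled uniformly with replacement, the limit is the same sum over all $k\ge1$. Thus projections of order below $\alpha$ drop out of the leading cost of reduction.

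In the first two ranges, the exceptional budgets can also be handled exactly.

**Theorem 2.3.** *Let $t\in\{1,2\}$ and $t<r$. For large $n$ and every $N$ in range $t$, a variance-optimal design exists and can be found in expected time $O(N+n^t\log n)$.*

## 3 Limits of variance-optimal reduction

A divisibility count, familiar from packing and covering problems, shows that the orders in Theorem 2.2(b) and (c) cannot be improved.

**Proposition 3.1.** *Let $2\le k\le r$, and suppose $r-k+1$ does not divide $m_k(n-k+1)$. Then every design of size $N$ has*
$$S_k\ge S_k^*+\binom nk\Big(\frac1{n-k+1}-\theta_k\Big).$$
*In particular, let $t\ge2$ and suppose $r-1$ does not divide $n-1$. In any interval $[N_0,2N_0]$ contained in range $t$, the fraction of budgets with no well-balanced design is of exact order $1/n$.*

By Theorem 2.3, this obstruction does not by itself exclude a variance-optimal design. Our next result gives a different obstruction. Two levels can each be balanced, but no design balances both.

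**Theorem 3.1.** *Fix $r\ge4$. There are $C',c'>0$ such that the following holds for large $n$ and every integer $u\ge C'$. Suppose that either*

*(a) $r$ does not divide $un(n-1)(n-2)$, and $\;6r^2\le rN-un(n-1)(n-2)\le n$; or*

*(b) $r=6$, $\;240$ divides $n$, $\;u\equiv4\pmod5$, and $\;N=n\{u(n-1)(n-2)(n-3)+24\}/30$.*

*Then no design of size $N$ is variance-optimal. If also $u\le c'n$, then no design of size $N$ minimizes the variance in Example 1.2 for all $p\in(0,1)$.*

For $r\ne6$, the divisibility condition in (a) holds when $n\equiv-1$ and $u\equiv1\pmod r$. Varying $u$ gives budgets $N\sim n^\alpha$ for every $\alpha\in(3,r]$. Bounded $u$ gives budgets of order $n^3$. Hence, for these $r$, the upper limit $cn^3$ in Theorem 2.3 is sharp up to its constant. For $r=6$, part (b) gives every $\alpha\in(4,6]$.

**Remark 3.1.** For $r=4$ the obstruction has a geometric form. If level 3 is balanced, consider the triples that receive one extra block. If level 1 is balanced too, they must be the faces of disjoint tetrahedra, so their number is a multiple of 4. Under (a), their number is $2\bmod4$. Level 3 alone can still be balanced, by using a torus with 18 triangular faces, but each vertex of that torus lies in two extra blocks.

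## 4 Reduction of network moments

Let the $X_i$ and $\eta_{ij}=\eta_{ji}$ be independent and uniform on $[0,1]$. For a symmetric graphon $f$ and a sparsity level $\rho_n$, set $A_{ij}:=1\{\eta_{ij}\le\rho_nf(X_i,X_j)\}$. Let $h(A_B)$ count the copies of a fixed $r$-node motif on $B$. The reduced network moment is $\widehat U_J:=N^{-1}\sum_{B\in\mathcal J}h(A_B)$.

**Corollary 4.1.** *For every motif, graphon and sparsity level, (1.1) holds for $\widehat U_J$, with nonnegative coefficients $\xi_k^2$ that do not depend on the design. Hence Corollary 2.1 holds for network moments, and every variance-optimal design minimizes $\mathrm{Var}(\widehat U_J)$ among designs of its size.*

*If $N\asymp n^\alpha$ lies in range $t=\lceil\alpha\rceil-1$, the designs of Theorems 2.2 and 2.3 also satisfy Assumptions 1 and 2 of Shao, Xia and Zhang (2023).*

These are the design conditions in their Theorem 4.1, so our designs can be used in their inference procedure at exponents $\alpha>2$.

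## 5 Discussion

Our results leave out the budgets outside the ranges (1.3), such as $cn^t<N<Cn^t$. These gaps contain the Steiner systems. We also do not determine the exact fraction of budgets without a variance-optimal design, or whether such budgets exist when $(r,t)=(6,3)$. By Corollary 2.1, little variance is lost at the exceptional budgets in (1.3). Theorem 3.1 concerns exact optimality.

The constants in our construction are large, and we make no claim about its performance at moderate $n$. Finally, optimality here is among equally weighted, data-oblivious designs. Data-aware schemes, such as that of Kong and Zheng (2021), are not subject to (1.1).

## Supplementary Material: Proofs

We use the following identity twice. Let $x$ be a function on the $l$-subsets of a finite set $W$, with values in an abelian group, and suppose $|W|\le2l$. By inclusion–exclusion,
$$x(B)=\sum_{S\subseteq W\setminus B}(-1)^{|S|}\,\partial_{|S|}x(S).\tag{A.1}$$

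We also use *constant profiles*. Let $j<k\le r$, and let $\Lambda$ be a multiple of $r!$. The constants $\Lambda\binom{n-i}{j-i}/\binom{k-i}{j-i}$, for $0\le i\le j$, are integers. They form a $j$-profile for block size $k$ with top value $\Lambda$.

### A.1 Proof of Lemma 2.1

The case $j=0$ is trivial. Order the $j$-sets so that the larger of two sets is the one containing the maximum of their symmetric difference. We claim that the largest set $I=\{i_1<\cdots<i_j\}$ with $e(I)\ne0$ is standard.

Suppose instead that $i_l\le2l-1$ for some $l$. Put $F=\{i_{l+1},\ldots,i_j\}$ and $W=[i_l]$. By maximality of $I$, any set in the support of $e$ that contains $F$ has its other $l$ elements in $W$.

Define $x(B)=e(B\cup F)$ on the $l$-subsets of $W$. For $S\subseteq W$ with $|S|\le l-1$,
$$\partial_{|S|}x(S)=\partial_{|S|+j-l}\,e(S\cup F)=0.$$
Since $|W|-l\le l-1$, identity (A.1) gives $x=0$. This contradicts $e(I)\ne0$ and proves the claim.

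For standard $I$, the octahedron $O_I$ has coefficient 1 at $I$, and all its other sets are smaller. Also $\partial_iO_I=0$ for $i<j$, because an $i$-set misses some pair $\{i_l,i_l'\}$, and the terms cancel over that pair.

Now scan the $j$-sets in decreasing order. Whenever the current value $c_I$ at $I$ is nonzero, $I$ is standard by the claim, and we subtract $c_IO_I$. This preserves the hypothesis on $e$ and costs $O(1)$ time. The scan ends with $e=0$. ∎

### A.2 Proof of Lemma 2.2

We first find integer functions $x$ on $r$-sets with the required values of $\partial_jx$, ignoring the intersection condition.

For (a), work on $r+t$ points. There $\partial_t$ is a square integer matrix. It is injective over $\mathbb Q$: if $\partial_tx=0$, then (2.1) gives $\partial_ix=0$ for all $i\le t$, and (A.1) gives $x=0$. Let $M$ be the absolute value of its determinant. By Cramer's rule, $\partial_tx=M\cdot1_{P_0}$ has an integer solution.

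For (b), take a set $Z$ of $r-j$ further vertices and put $x=Z\cdot\prod_l(v_l-v_l')$. Any set that misses a pair $\{v_l,v_l'\}$ receives total weight zero. Hence $\partial_jx=\prod_l(v_l-v_l')$, and $\partial_ix=0$ for $i<j$.

Next we separate the blocks. Fix a prime $\pi\ge r$. For $a\in\{0,1\}$, let $\mathcal A_a$ consist of the graphs, in $[r]\times\mathbb F_\pi$, of the polynomials $az^t+(\text{terms of degree}<t)$. By interpolation, each $\mathcal A_a$ covers every $t$-set with distinct first coordinates exactly once, and covers no other $t$-set. Any two members of $\mathcal A_0\cup\mathcal A_1$ share at most $t$ points. If $Q_0$ is the graph of the zero polynomial, then
$$\partial_t1_{Q_0}=\partial_t\big(1_{\mathcal A_1}-1_{\mathcal A_0\setminus\{Q_0\}}\big).\tag{A.2}$$

Write $x$ as a sum of terms $\pm1_Q$, with each $Q$ in its support. Replace each term using (A.2), identifying $Q_0$ with $Q$ and taking all other vertices to be new and private to that term. This preserves $\partial_tx$, and hence all lower $\partial_ix$ by (2.1).

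Each resulting block has at most $t$ old vertices, all lying in its $Q$. Therefore any two resulting blocks share at most $t$ vertices, and in (b) no block contains both $v_l$ and $v_l'$. The negative and positive blocks form the required switch. ∎

### A.3 Proof of Lemma 2.3

The constants $B_1,B_2,B_3\ge1$ below depend only on $r$. Put $\gamma=\delta/(8B_1)$ and $\kappa=\delta/(16B_3)$, and let $L$ be large in terms of $(r,\delta)$. Let $K_0=2^sK$, where $s\ge0$ is the least integer with $K_0\ge L\log n$. For large $n$ we have $K_0\le\kappa n$.

**Step 1: random proposals.** Independently propose $\lceil K_0\binom nt\rceil$ uniformly random decoders and, for each standard $I$ with $|I|\le t$, $\lceil\gamma K_0\rceil$ uniformly random $I$-copies. For fixed $(P,T)$, the number of proposed decoders with $\varphi(P)=T$ is binomial, with mean in $[K_0,K_0+1]$.

Now let $P$ be a $t$-subset of a block of $\Gamma_j$, and suppose $P$ contains $a$ roots. These belong to distinct pairs. By (2.3), $\varphi(P)=T$ forces $a$ specified elements of $I$ to lie within distance $2t$ of $T$. This leaves $O(n^{j-a})$ choices of $I$. For each choice, the other $t-a$ vertices of $P$ land in $T$ with probability $O(n^{a-t})$. Since $j\le t$, the expected number of octahedral proposals with a block containing $T$ is at most $B_1\lceil\gamma K_0\rceil\le\delta K_0/4$.

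Apply Chernoff's inequality and a union bound over $O(n^t)$ counts. With probability $1-o(1)$, all decoder counts are within $\delta K_0/4$ of $K_0$, and all these octahedral counts are at most $\delta K_0/2$. Call this event $\mathcal E$.

**Step 2: removing conflicts.** A copy *claims* all $(t+1)$-subsets of its blocks. Inspect the proposals in order, and accept a proposal unless it claims a set already claimed by an accepted copy. The accepted family is compatible.

Call a step *tame* if, at its start, every $t$-set lies in at most $B_2K_0$ sets claimed by accepted copies. For suitable $B_2$, every step is tame on $\mathcal E$.

Consider a tame step and condition on the past. Each $(t+1)$-subset of a block of $\Gamma_j$ contains a non-root vertex. Expose the image of that vertex last. The image of the subset is then already claimed with probability at most $2B_2K_0/n$. A union bound shows that an octahedral proposal is rejected with probability at most $B_3K_0/n\le\delta/16$. The same bound holds for a decoder conditioned on $\varphi(P)=T$, because each $(t+1)$-set has a vertex outside $P$.

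Consequently, the number of decoders with $\varphi(P)=T$ rejected at tame steps is stochastically dominated by a binomial variable of mean at most $\delta K_0/8$. The number of $I$-copies rejected at tame steps is dominated by $\mathrm{Bin}(\lceil\gamma K_0\rceil,1/16)$. Apply Chernoff's inequality again and intersect with $\mathcal E$. With probability $1-o(1)$, in the accepted family:

- the counts in property 1 are within $\delta K_0/2$ of $K_0$;
- the counts in property 2 lie in $[\gamma K_0/2,\,2K_0]$;
- the counts in property 3 are at most $\delta K_0/2$.

With a hash table of claimed sets, one attempt takes expected time $O(n^tK_0)$, including the check of these bounds. We repeat until they hold.

**Step 3: thinning.** We halve the family $s$ times, a standard use of the local lemma. We need the following form of the theorem of Moser and Tardos (2010). Suppose $m$ events are determined by finitely many independent variables. Suppose each has probability at most $p$ and shares variables with at most $d\ge1$ others, where $\mathrm e\,p(d+1)\le1$. Then repeatedly resampling the variables of an occurring event reaches an outcome avoiding all the events, after at most $m/d$ resamplings in expectation.

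Each count in properties 1–3 is the size of a subfamily, and each copy belongs to at most $\Delta=O(1)$ of these subfamilies. Put $K_i=2^{-i}K_0$. Suppose that after $i$ halvings all the subfamilies have size at most $3K_i$.

Keep each copy with probability $1/2$. A subfamily's new size differs from half its old size by more than $K_i^{2/3}$ with probability at most $2\exp(-2K_i^{1/3}/3)$. This event shares variables with at most $3\Delta K_i$ others. For large $K_*$, we can therefore avoid all these events in expected time $O(n^tK_i)$.

After $l$ halvings, each count differs from $2^{-l}$ times its initial value by at most
$$\sum_{i<l}2^{-(l-1-i)}K_i^{2/3}\le8K_l^{2/3}.$$
For $K_*\ge512$, this maintains the size bound $3K_l$. Choose $K_*$ so that also $8K^{2/3}\le\delta K/2$ and $\gamma K/2-8K^{2/3}\ge M$ whenever $K\ge K_*$. Properties 1–3 then hold at $l=s$. The total expected time is $O(n^tK_0)$. ∎

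### A.4 Proof of Theorem 2.1

For the switch $\Gamma$, put $w^\pm=\binom rt|A^\pm|$. Let $\beta$ bound the number of blocks in each $\Gamma_j$. Set
$$\delta=\frac1{16(w^++w^-+\beta)},\qquad w=w^-+M/2,\qquad c_0=\kappa/2.$$

**The case $\lambda\le c_0n$.** Apply Lemma 2.3 with $K=\lambda/w$, which is at least $K_*$ if $C_0$ is large. With all decoders off, their contribution to $a_t(T)$ is
$$\sum_P\partial_t1_{A^-}(P)\cdot\#\{\text{decoders with }\varphi(P)=T\}.$$
This is within $w^-\delta K$ of $w^-K$. The octahedral copies contribute at most $\beta\delta K$, whatever their states. For large $C_0$ we have $\sqrt\lambda\le K/8$. So, as long as all decoders are off,
$$|b_t(T)-a_t(T)-MK/2|\le K/4\quad\text{for all }T.\tag{A.3}$$

**The case $r=t+1$ and $c_0n<\lambda\le n/2$.** Apply Lemma 2.3 with $K=n^{2/3}$. Call an $r$-set *free* if it is not a block of any copy. The number of free sets containing a given $T$ is within $K/16$ of $n':=n-t-(w^++w^-)K$.

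Add each free set to the design independently with probability $(\lambda-wK)/n'$, which lies in $[0,1]$ for large $n$. By Hoeffding's inequality, with probability $1-o(1)$ these sets contribute to every $a_t(T)$ an amount within $K/16+n^{0.6}$ of $\lambda-wK$. Repeat until this holds. Since $\sqrt\lambda+n^{0.6}\le K/8$, we again obtain (A.3). The expected extra time is $O(n^{t+1})=O(n^t\lambda)$.

**The correction, in both cases.** Let $e=b-a$ be the current difference of profiles. Suppose $e_i\equiv0\pmod M$ for all $i<j$. By (2.2), $\partial_ie_j\equiv0$ for all $i<j$. Lemma 2.1 gives $e_j\equiv\sum_Ic_IO_I$ with $0\le c_I<M$.

For each $I$, turn on $c_I$ of the $I$-copies, which is possible by property 2. This makes $e_j\equiv0$ and leaves the lower levels unchanged. Do this for $j=0,\ldots,t$.

Now $e_t(T)/M$ is an integer, and by (A.3) it lies in $[K/4,3K/4]$. By property 1, at least $3K/4$ decoders have $\varphi(P_0)=T$. Turn on exactly $e_t(T)/M$ of them. Each adds $M$ to $a_t(T)$ and changes no other value of $a_t$.

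We obtain $a_t=b_t$, and hence $a_j=b_j$ for all $j\le t$ by (2.2). Any two blocks of the design share at most $t$ points, so $a_{t+1}\le1$. The correction takes time $O(n^tK)$. ∎

**Lemma A.1.** *For large $n$, every $t$-profile with $\max|b_t-\lambda|\le1$, where $\lambda$ exceeds a constant depending on $r$, is the profile of a design.*

*Proof.* Fix a multiple $\Lambda\ge C_0$ of $r!$, and suppose $\lambda\ge\Lambda$. Subtract copies of the constant profile with top value $\Lambda$ until $\lambda$ has been reduced to $[\Lambda,2\Lambda)$. Realize the remainder and each subtracted copy by Theorem 2.1, and concatenate the designs. ∎

### A.5 Proofs of Theorem 2.2 and Corollary 2.1

Let $C_1\ge4r^2$ exceed the constants $C_0$ of Theorem 2.1 for all block sizes up to $r$. Take $C=2C_1$, and take $c$ so small that (1.3) implies $C_1\le\lambda_t\le c_0n$.

Set $b_0=N$. Let $b_1$ have sum $rN$ and values in $\{\lfloor\lambda_1\rfloor,\lceil\lambda_1\rceil\}$. Suppose $2\le k\le t$, and that $(b_0,\ldots,b_{k-1})$ is a profile for block size $r$ with $|b_{k-1}-\lambda_{k-1}|\le2$. Define
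$$f_i:=\binom{r-i}{k-i}b_i-m_k\binom{n-i}{k-i}\quad(0\le i<k),\qquad D:=(n-k+1)(\lambda_k-m_k).$$

Apply the identity $(v-i+1)\binom{v-i}{k-i}=(k-i+1)\binom{v-i+1}{k-i+1}$ with $v=r$ and $v=n$. It gives $\partial_{i-1}f_i=(k-i+1)f_{i-1}$, so $f$ is a $(k-1)$-profile for block size $k$. Since $(r-k+1)\lambda_{k-1}=(n-k+1)\lambda_k$,
$$|f_{k-1}-D|\le2r\le\sqrt{C_1},\qquad|D|\le n/2.$$

*Case $|D|\ge C_1$.* This includes the case $\theta_k\ge C/n$. Let $\sigma$ be the sign of $D$. Theorem 2.1 realizes $\sigma f$ by a family $G$ of distinct $k$-sets. Put $b_k=m_k+\sigma1_G$. Its values differ by at most one.

*Case $|D|<C_1$.* Fix a multiple $\Lambda\ge2C_1$ of $r!$. Let $f'$ be the constant $(k-1)$-profile for block size $k$ with top value $\Lambda$. Theorem 2.1 realizes $f+f'$ and $f'$ by families $G$ and $G'$, each consisting of $O(n^{k-1})$ distinct $k$-sets. Put $b_k=m_k+1_G-1_{G'}$.

In both cases,
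$$\partial_{k-1}b_k=m_k(n-k+1)+f_{k-1}=(r-k+1)b_{k-1}$$
and $|b_k-\lambda_k|\le2$, so the induction continues. In the second case, since $b_k$ has mean $\lambda_k$,
$$\sum(b_k-\lambda_k)^2\le\sum(b_k-m_k)^2=O(n^{k-1}).$$
Step $k$ takes expected time $O(n^k)$. Finally, realize $(b_0,\ldots,b_t)$ by Theorem 2.1 with $\lambda=\lambda_t$. This proves Theorem 2.2.

The variance bound in Corollary 2.1 follows from (1.1) and (1.2). For $2\le k\le t$, as $N$ runs through $[N_0,2N_0]$, the number $\lambda_k$ moves in equal steps of size $O(n^{-2})$ across an interval of length at least 1. So $\theta_k<C/n$ for only an $O(1/n)$ fraction of these budgets. ∎

### A.6 Proof of Theorem 2.3

By Theorem 2.2, only the case $t=2$ with $\theta_2<C/n$ remains. Put $q=r-1$, take $b_1$ as in A.5, and let
$$d_i:=qb_1(i)-m_2(n-1).$$
The $d_i$ are bounded in terms of $r$ and have even sum. They take at most two values, which differ by $q$.

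For any design of size $N$, the function $x=a_2-m_2$ is an integer weighting of the pairs. Its degrees $\partial_1x$ are congruent to $d_1$ modulo $q$ and sum to $\sum_id_i$. Call any weighting with these properties *feasible*. The quantity $S_2$ differs from $\sum x^2$ by a constant.

It suffices to find a feasible $x$ that minimizes $\sum x^2$, has degrees exactly $d_i$, and takes values in $\{-1,0,1\}$. Theorem 2.1 then realizes the profile $(N,b_1,m_2+x)$ with $a_3\le1$, and this design minimizes every $S_k$.

We use two standard consequences of the Erdős–Gallai criterion. A sequence of $v$ nonnegative integers with even sum is the degree sequence of a simple graph in either of these cases:

- its terms are at most $v-1$ and differ by at most one;
- its terms are positive and bounded, and $v$ is large in terms of the bound.

The Havel–Hakimi algorithm finds these graphs in time $O(n^2)$.

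If the $d_i$ are all positive, all negative or all zero, take $x=\pm1_G$ for a graph $G$ with degrees $|d_i|$. This is optimal, because every feasible $x$ has $\sum x^2\ge|\sum x|$.

Otherwise, for some $0\le\rho\le q$, we have $d_i=\rho$ on a set $V$ of size $s\ge1$, and $d_i=\rho-q$ elsewhere. The minimization problem is symmetric under a change of all signs, so we may assume $s\le n/2$. As $\sum x$ is fixed, we may minimize $\sum\psi(x)$ instead, where $\psi(x)=x(x+1)/2$.

*Lower bound.* For any feasible $x$, the $s$ largest degrees sum to at least $s\rho$. This is clear if each is at least $\rho$. If not, the other $n-s$ degrees are at most $\rho-q$, and the claim follows from the value of the total.

Hence $s\rho\le2\sum_{\rm in}x+\sum_{\rm cross}x$, where the sums run over the pairs with two endpoints and with one endpoint among those $s$ vertices. For integers $x$ we have $\psi(x)\ge\max\{0,x,2x-1\}$. Therefore
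$$\sum\psi(x)\ge\max\Big\{\lceil s\rho/2\rceil,\ s\rho-\binom s2\Big\}.\tag{A.4}$$

*Construction.* If $s\le\rho$, place a complete graph on $V$. If $s>\rho$, place a graph on $V$ with all degrees $\rho$, except for one degree $\rho-1$ when $s\rho$ is odd. Raise all degrees in $V$ to $\rho$ by adding $O(1)$ edges to distinct vertices outside $V$. Give all these edges weight $+1$. Their number equals one of the two terms in (A.4).

Each vertex outside $V$ now needs $q-\rho$ or $q-\rho+1$ edges of weight $-1$. These requirements sum to twice the number of positive edges minus $\sum_id_i$, which is even. So a simple graph on $[n]\setminus V$ meets them. Since $\psi(-1)=0$, the resulting $x$ attains (A.4). ∎

### A.7 Proof of Proposition 3.1

For every $(k-1)$-set $I$,
$$\partial_{k-1}(a_k-m_k)(I)=(r-k+1)a_{k-1}(I)-m_k(n-k+1)\ne0.$$
So $a_k\ne m_k$ on at least $\binom n{k-1}/k=\binom nk/(n-k+1)$ sets. The inequality now follows from
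$$S_k-S_k^*=\sum(a_k-m_k)^2-\binom nk\theta_k.$$

Suppose $r-1$ does not divide $n-1$. Of any two consecutive integers, at least one, say $m$, has $m(n-1)$ not divisible by $r-1$. No well-balanced design exists when $|\lambda_2-m|<1/(n-1)$.

As $N$ runs through $[N_0,2N_0]$, $\lambda_2$ crosses an interval of length at least 4 in equal steps of size $O(n^{-2})$. These windows therefore contain a fraction of order $1/n$ of the budgets. Corollary 2.1 gives the matching upper bound. ∎

### A.8 Proof of Theorem 3.1

**Lemma A.2.** *Let $q\ge4$. Let $y_1,y_2,y_3$ be integer functions on the points, pairs and triples of a finite set, with*
$$\partial_2y_3=(q-2)y_2,\qquad\partial_1y_2=(q-1)y_1.\tag{A.5}$$
*If $y_1$ and $y_3$ take values in $\{0,1\}$, then $q$ divides $\sum y_1$.*

*Proof.* The first equation shows $y_2\ge0$. Join two points when $y_2\ge1$ on their pair, that is, when some triple with $y_3=1$ contains both. By the second equation, points with $y_1=0$ are isolated, and points with $y_1=1$ have at most $q-1$ neighbours.

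By (2.1), a point with $y_1=1$ lies in exactly $\binom{q-1}2$ triples with $y_3=1$. So it has exactly $q-1$ neighbours, and they are pairwise adjacent. The support of $y_1$ is therefore a disjoint union of complete graphs on $q$ points. ∎

Put $j=1$ in case (a) and $j=2$ in case (b). We prove three facts about designs of size $N$.

1. Some design $\mathcal J'$ is balanced at levels $1,\ldots,j$.
2. Some design $\mathcal J''$ is balanced at level $j+2$. If $u\le c'n$, it can be taken balanced at all higher levels too.
3. No design is balanced at both levels $j$ and $j+2$.

**Case (a).** Set
$$\mu_3=(r-1)(r-2)u,\quad\mu_2=(r-1)(n-2)u,\quad\mu_1=(n-1)(n-2)u,\quad s=rN-n\mu_1 .$$
Then $(N,\mu_1+y_1,\mu_2+y_2,\mu_3+y_3)$ is a 3-profile exactly when the integer functions $y_k$ satisfy (A.5) with $q=r$ and $\sum y_1=s$. By assumption, $6r^2\le s\le n$ and $r$ does not divide $s$.

For fact 1, cut the periodic sequence $1,\ldots,n,1,\ldots,n,\ldots$ into $N$ consecutive blocks of length $r$.

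For fact 2, we use two solutions of (A.5), each extended by zero.

- On $r$ points, take $y_1=y_2=y_3=1$. Here $\sum y_1=r$.
- Take three disjoint copies of $\mathbb Z_{r-1}$. Set $y_3=1$ on the triples that have one point in each copy and nonzero sum. Set $y_2=1$ on pairs from different copies, and $y_1=2$ on all $3(r-1)$ points. Here $\sum y_1=6(r-1)$.

Choose $0\le l<r$ with $l\equiv u\binom n3\pmod r$. Since $s\equiv-6u\binom n3\pmod r$, the number $s-6(r-1)l$ is a nonnegative multiple of $r$. Place $l$ solutions of the second kind and $\{s-6(r-1)l\}/r$ of the first kind on disjoint sets of points. This uses at most $s\le n$ points.

The resulting profile has $b_3\in\{\mu_3,\mu_3+1\}$. For large $C'$, Lemma A.1 realizes it. If $u\le c'n$ with $c'$ small, Theorem 2.1 realizes it with $a_4\le1$.

For fact 3, take any design and put $y_k=a_k-\mu_k$. The mean of $y_1$ is $s/n\in(0,1]$. The mean of $y_3$ is $s\binom{r-1}2/\{3\binom n3\}\in(0,1)$. Balance at levels 1 and 3 would therefore force $y_1,y_3\in\{0,1\}$. By Lemma A.2, $r$ would divide $s$, a contradiction.

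**Case (b).** Set
$$\mu_4=12u,\qquad\mu_3=4(n-3)u,\qquad\mu_2=(n-2)(n-3)u.$$
Then $(n-1)\mu_2\equiv-6u\equiv1\pmod5$. So the constant $b_1:=\{(n-1)\mu_2+24\}/5$ is an integer, and $nb_1=6N$. In terms of $x_k=b_k-\mu_k$, the profile equations linking levels 2, 3 and 4 are
$$\partial_3x_4=3x_3,\qquad\partial_2x_3=4x_2.\tag{A.6}$$

For fact 1, let $G$ be a 24-regular graph on $[n]$. Lemma A.1 realizes the 2-profile $(N,b_1,\mu_2+1_G)$.

For fact 2, split $[n]$ into groups of 16 points, and view each group as four copies of $\mathbb Z_4$. Within each group, set $x_4=1$ on the quadruples that have one point in each copy and nonzero sum. Set $x_3=1$ on triples from three different copies, and $x_2=2$ on pairs from different copies. All other values are zero.

Then (A.6) holds and $\partial_1x_2=24$. So $(N,b_1,\mu_2+x_2,\mu_3+x_3,\mu_4+x_4)$ is a 4-profile. Realize it by Lemma A.1, or by Theorem 2.1 with $a_5\le1$ if $u\le c'n$.

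For fact 3, take any design and put $x_k=a_k-\mu_k$. The means of $x_2$ and $x_4$ depend only on $N$, and the preceding profile shows that both lie in $(0,1)$. Balance at levels 2 and 4 would force $x_2,x_4\in\{0,1\}$.

Fix a point $v$ and put $y_k(I)=x_{k+1}(I\cup\{v\})$ on subsets of $[n]\setminus\{v\}$. By (A.6), these functions satisfy (A.5) with $q=5$. But
$$\sum y_1=5a_1(v)-(n-1)\mu_2\equiv-1\pmod5,$$
which contradicts Lemma A.2.

**Conclusion.** By facts 1 and 2, the minima of $S_j$ and $S_{j+2}$ are $S_j^*$ and $S_{j+2}^*$. By fact 3, no design attains both. So no design is variance-optimal.

Finally, let $u\le c'n$, and suppose $\mathcal J$ is optimal in Example 1.2 for all $p$. Then it minimizes $\sum_kz^kS_k$ for every $z>0$.

The polynomial $\sum_kz^k\{S_k(\mathcal J)-S_k(\mathcal J')\}$ is nonpositive for $z>0$, and its coefficients of degree at most $j$ are nonnegative. Letting $z\to0$ shows that these coefficients vanish. Comparing with $\mathcal J''$ as $z\to\infty$ shows in the same way that $S_k(\mathcal J)=S_k^*$ for all $k\ge j+2$. So $\mathcal J$ is balanced at levels $j$ and $j+2$, contradicting fact 3. ∎

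### A.9 Proof of Corollary 4.1

We use the orthogonal decomposition for graph statistics (Janson and Nowicki, 1991). Let $\mathbb E_I$ denote conditional expectation given the $X_i$ and $\eta_{ij}$ with all indices in $I$. Independence gives $\mathbb E_I\mathbb E_{I'}=\mathbb E_{I\cap I'}$. For $I\subseteq B$, put
$$g_I:=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E_{I'}h(A_B).$$

By exchangeability, $g_I$ does not depend on $B$, and its variance $\xi_{|I|}^2$ depends only on $|I|$. We have $\mathbb E_{I'}g_I=0$ unless $I\subseteq I'$, so the $g_I$ are orthogonal. Also $h(A_B)=\sum_{I\subseteq B}g_I$. Hence $\widehat U_J=N^{-1}\sum_Ia_{|I|}(I)g_I$, which yields (1.1).

Assumption 1 of Shao, Xia and Zhang is data-obliviousness, which holds by construction. Our designs have $a_k=\lambda_k+O(1)\asymp n^{\alpha-k}$ for $k<\alpha$, and $a_k\le1$ for $k\ge\alpha$. It follows that $\sum_Ia_k(I)^2\asymp n^{\alpha+\max(\alpha-k,0)}$. These bounds give their Assumption 2. ∎
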